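# A Short Proof of the Eaton–Muirhead Decomposition of the Haar Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be a Haar distributed $p\times p$ real orthogonal matrix, $p\ge 2$. Eaton and Muirhead found the conditional distribution of the first row and column of $\Gamma$ given their common entry, and that of the remaining block given the first row and column. We read both results off a single product of three matrices. The proof is self-contained and uses only Haar invariance, elementary conditioning, and one fact about orthogonal matrices with equal first columns. The same argument applies to a $q\times q$ corner when $1\le q\le p/2$.

## 1. Introduction and Summary

The subject of this note is a decomposition, due to Eaton and Muirhead (2008a), of the Haar distribution on the group $\mathcal O_p$ of $p\times p$ real orthogonal matrices. It builds that distribution from the one on $\mathcal O_{p-2}$, and it is the main tool in the treatment of the "north pole problem" in Eaton and Muirhead (2008b).

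Write $\mathcal L(\cdot)$ for a distribution and $\mathcal L(\cdot\mid *)$ for a conditional distribution. A prime denotes transpose, and $a\oplus b$ is the block diagonal matrix with blocks $a$ and $b$. Let $p\ge2$ and let $\Gamma$ be Haar on $\mathcal O_p$, so that

$$\mathcal L(g_1\Gamma g_2)=\mathcal L(\Gamma),\qquad g_1,g_2\in\mathcal O_p. \tag{1.1}$$

By Fubini's theorem, (1.1) also holds for a random pair $(g_1,g_2)$ independent of $\Gamma$. Write

$$\Gamma=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{pmatrix},\qquad \gamma=\Gamma_{11},\qquad s=\sqrt{1-\gamma^2},$$

with $\Gamma_{11}$ of size $1\times1$. The first column of a Haar matrix has an orthogonally invariant distribution, that is, it is uniform on the unit sphere. Hence $s>0$ outside a null set, which we discard.

Let $\mathcal S_{p-1}$ be the unit sphere of $R^{p-1}$, and let $\varepsilon=(1,0,\dots,0)'\in\mathcal S_{p-1}$. The decomposition consists of two statements.

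**Theorem 1.1 (Eaton and Muirhead):** Let $U_1$ and $U_2$ be independent and uniform on $\mathcal S_{p-1}$. Then

$$\mathcal L(\Gamma_{21},\Gamma_{12}\mid\Gamma_{11})=\mathcal L(sU_1,\;sU_2'), \tag{1.2}$$

where $s$ is held fixed on the right.

**Theorem 1.2 (Eaton and Muirhead):** For each value of $(\Gamma_{11},\Gamma_{21},\Gamma_{12})$ with $s>0$, let $h_1,h_2\in\mathcal O_{p-1}$ be any matrices with $h_1\varepsilon=\Gamma_{21}/s$ and $h_2\varepsilon=\Gamma_{12}'/s$. Let $\Delta$ be Haar on $\mathcal O_{p-2}$. Then

$$\mathcal L\left(h_1\begin{pmatrix}-\gamma&0\\0&\Delta\end{pmatrix}h_2'\right), \tag{1.3}$$

with $\gamma,h_1,h_2$ held fixed, is a version of $\mathcal L(\Gamma_{22}\mid\Gamma_{11},\Gamma_{21},\Gamma_{12})$. (For $p=2$ the block $\Delta$ is absent.)

The original proof reduces $\Gamma$ to a normal form and applies a representation theorem for measurable cross sections from Eaton (1989). It then develops a general theorem on invariant conditional distributions on homogeneous spaces, using the Kuratowski–Ryll-Nardzewski selection theorem, and specializes it.

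I know of no other published proof of Theorem 1.2, but related results are plentiful. The factorization of a Haar matrix along one column is treated in Stewart (1980), Diaconis and Shahshahani (1987) and Mezzadri (2007). Bourgade, Hughes, Nikeghbali and Yor (2008, Proposition 2.1) give a flexible unitary version, and Lu (2021) iterates the factorization from both sides. Rangan, Schniter and Fletcher (2019, Lemma 4) condition a Haar matrix on fixed linear constraints.

The shortest proof I can assemble from this literature applies the one-column factorization twice, to a column in dimension $p$ and then to a row in dimension $p-1$. That route also needs a measurable rule for completing a unit vector to an orthogonal matrix, and the splitting of a uniform unit vector into its first coordinate and an independent direction. It ends with a check that (1.3) does not depend on $h_1,h_2$.

The simplification here is that this last check can itself do the conditioning. We take $h_1$ and $h_2$ to be full Haar matrices and condition on all of their entries. The conditional distribution is then (1.3) by independence. Since (1.3) depends on these matrices only through their first columns, the other columns can be dropped from the conditioning. No completion rule, splitting of the sphere or second factorization is needed.

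Section 2 shows by one averaging step that the matrix built this way is Haar, and Section 3 reads off both theorems. These two sections are the entire proof. The Appendix applies the same argument to larger corners and to the general theorem of Eaton and Muirhead.

## 2. A Product Representation on $\mathcal O_p$

We need one algebraic fact:

$$\text{if } x,y\in\mathcal O_n \text{ have the same first column, then } y=x(1\oplus c)\text{ for some } c\in\mathcal O_{n-1}. \tag{2.1}$$

Indeed, $x'y$ is orthogonal and fixes the first basis vector, so it has the form $1\oplus c$.

Let $\Gamma,A,B,\Delta$ be independent and Haar on $\mathcal O_p,\mathcal O_{p-1},\mathcal O_{p-1},\mathcal O_{p-2}$ respectively. With $\gamma$ and $s$ as above, define the orthogonal matrices

$$M=\begin{pmatrix}\gamma&s\\ s&-\gamma\end{pmatrix}\oplus\Delta$$

and

$$G=(1\oplus A)\,M\,(1\oplus B)'=\begin{pmatrix}\gamma& s(B\varepsilon)'\\ sA\varepsilon& A\big((-\gamma)\oplus\Delta\big)B'\end{pmatrix}. \tag{2.2}$$

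**Proposition 2.1:** The matrix $G$ is Haar on $\mathcal O_p$.

**Proof:** For a bounded Borel function $f$ and $x\in\mathcal O_p$, put

$$\bar f(x)=Ef\big((1\oplus A)\,x\,(1\oplus B)'\big).$$

This depends only on $x_{11}$. To see why, let $y\in\mathcal O_p$ have $y_{11}=x_{11}$. Then $\|y_{21}\|=\|x_{21}\|$, so $y_{21}=ax_{21}$ for some $a\in\mathcal O_{p-1}$. By (2.1), $y=(1\oplus a)x(1\oplus c)$ for some $c\in\mathcal O_{p-1}$. Since $\mathcal L(Aa,Bc')=\mathcal L(A,B)$, we get $\bar f(y)=\bar f(x)$.

Now $M_{11}=\Gamma_{11}$, and $(M,\Gamma)$ is independent of $(A,B)$. Therefore

$$Ef(G)=E\bar f(M)=E\bar f(\Gamma)=Ef(\Gamma),$$

the last equality by (1.1). ∎

**Remark 2.1:** The ingredients of this section are not new. With $I_{p-2}$ in place of $\Delta$, the proposition amounts to Proposition 2.4 of Eaton and Muirhead (2008a), and $M$ appears in their equation (3.20). The product is a cosine–sine decomposition; see Guo and Lim (2025) for the distribution of its factors. Go, Jeong and Oh (2026, Lemma 22) also argue through the first columns to complete a corner of a Haar unitary matrix. Inserting a redundant Haar factor is a familiar device, used for example by Dereziński, Epperly and Meyer (2026, Appendix B).

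## 3. The Two Conditional Distributions

By Proposition 2.1, it is enough to prove the theorems for $G$.

**Proof of Theorem 1.1:** The vectors $U_1=A\varepsilon$ and $U_2=B\varepsilon$ are uniform on $\mathcal S_{p-1}$, and $\gamma,U_1,U_2$ are independent. By (2.2), $(G_{11},G_{21},G_{12})=(\gamma,sU_1,sU_2')$. ∎

**Proof of Theorem 1.2:** By (2.1), any other choice of $h_i$ has the form $h_i(1\oplus c_i)$ with $c_i\in\mathcal O_{p-2}$. In (1.3) this replaces $\Delta$ by $c_1\Delta c_2'$, which is again Haar. So we may denote the distribution (1.3) by $K(\gamma,h_1\varepsilon,h_2\varepsilon)$.

The map $K$ is weakly continuous, and hence a Markov kernel. Indeed, if its arguments converge, then by compactness every subsequence has a further subsequence along which $h_1$ and $h_2$ converge, and the limits have the required first columns.

Since $\Delta$ is independent of $(\gamma,A,B)$, formula (2.2) gives

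$$\mathcal L(G_{22}\mid\gamma,A,B)=K(\gamma,A\varepsilon,B\varepsilon)=K\big(G_{11},\,G_{21}/s,\,G_{12}'/s\big). \tag{3.1}$$

The right side is a measurable function of $(G_{11},G_{21},G_{12})$, which is in turn a function of $(\gamma,A,B)$. By the tower property, the right side is also a version of $\mathcal L(G_{22}\mid G_{11},G_{21},G_{12})$. ∎

## Appendix

The two results below are further uses of the argument. Neither is needed for Theorems 1.1 and 1.2.

**Section A.1:** Eaton and Muirhead (2008a) announce, without stating them, versions of their theorems for a $q\times q$ corner with $1<q<p/2$. Here is one such version.

Let $\Gamma$ be Haar on $\mathcal O_p$, and partition it so that $C=\Gamma_{11}$ is $q\times q$, where $1\le q\le p/2$. Let $J$ consist of the first $q$ columns of $I_{p-q}$, and put

$$S_1=(I_q-C'C)^{1/2},\qquad S_2=(I_q-CC')^{1/2}.$$

These matrices are almost surely invertible. To see this, recall that the first $q$ columns of $\Gamma$ are distributed as $Z(Z'Z)^{-1/2}$, where $Z$ is $p\times q$ with independent standard normal entries. The last $p-q\ge q$ rows of $Z$ have rank $q$ almost surely. So $S_1^2=\Gamma_{21}'\Gamma_{21}$ is invertible, and $S_2$ has the same eigenvalues as $S_1$.

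**Proposition A.1:** Let $1\le q\le p/2$. Let $U_1,U_2$ be independent and uniform on the $(p-q)\times q$ matrices with orthonormal columns, and let $\Delta$ be Haar on $\mathcal O_{p-2q}$. Then

$$\mathcal L(\Gamma_{21},\Gamma_{12}\mid\Gamma_{11})=\mathcal L(U_1S_1,\;S_2U_2'),$$

$$\mathcal L(\Gamma_{22}\mid\Gamma_{11},\Gamma_{21},\Gamma_{12})=\mathcal L\big(h_1((-C')\oplus\Delta)h_2'\big).$$

Here $h_1,h_2\in\mathcal O_{p-q}$ are any matrices with $h_1J=\Gamma_{21}S_1^{-1}$ and $h_2J=\Gamma_{12}'S_2^{-1}$. On the right sides only $U_1,U_2,\Delta$ are random.

**Proof:** The singular value decomposition gives $CS_1=S_2C$, so

$$M=\begin{pmatrix}C&S_2\\S_1&-C'\end{pmatrix}\oplus\Delta$$

is orthogonal. (The first summand is the dilation of Halmos (1950).) Take $A,B$ Haar on $\mathcal O_{p-q}$, with $\Gamma,A,B,\Delta$ independent, and set

$$G=(I_q\oplus A)M(I_q\oplus B)'=\begin{pmatrix}C&S_2(BJ)'\\ AJS_1&A\big((-C')\oplus\Delta\big)B'\end{pmatrix}.$$

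Fact (2.1) holds for the first $q$ columns, with $I_q\oplus c$ in place of $1\oplus c$. If $x,y\in\mathcal O_p$ have $x_{11}=y_{11}$, then $x_{21}'x_{21}=y_{21}'y_{21}$, so $y_{21}=ax_{21}$ for some $a\in\mathcal O_{p-q}$. The proof of Proposition 2.1 therefore shows that $G$ is Haar. The proofs in Section 3 now apply with $J$ in place of $\varepsilon$, because $AJ=G_{21}S_1^{-1}$ and $BJ=G_{12}'S_2^{-1}$. ∎

**Section A.2:** Conditioning on a full Haar element also gives Theorem 3.1 of Eaton and Muirhead (2008a) without a selection theorem. For a related result, see Koning (2023, Proposition 5).

Let a compact metrizable group $\mathcal G$ act continuously and transitively on Polish spaces $\mathcal X$ and $\mathcal Y$. Let $t:\mathcal X\to\mathcal Y$ be continuous with $t(gx)=gt(x)$, and let $X\in\mathcal X$ have a $\mathcal G$-invariant distribution. Fix $x_0\in\mathcal X$, put $y_0=t(x_0)$, and let $U_0$ be Haar on $\mathcal G_0=\{g\mid gy_0=y_0\}$.

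**Proposition A.2:** For $y\in\mathcal Y$, put $R(\cdot\mid y)=\mathcal L(kU_0x_0)$, where $k\in\mathcal G$ is any element with $ky_0=y$. Then $R$ is a well defined Markov kernel, $R(\cdot\mid y)$ is concentrated on $t^{-1}(y)$, and $R(gD\mid gy)=R(D\mid y)$ for all $g$, $y$ and Borel $D$. Moreover, $R$ is a version of $\mathcal L(X\mid t(X))$.

**Proof:** Two choices of $k$ differ by a right factor in $\mathcal G_0$, which $U_0$ absorbs. Weak continuity of $R$ follows from compactness as in Section 3. The next two properties hold because $t(kU_0x_0)=y$ and $gky_0=gy$.

Let $V$ be Haar on $\mathcal G$ and independent of $(U_0,X)$. By transitivity, $\mathcal L(Vx)$ is the same for all $x$. Hence $W=VU_0x_0$ satisfies $\mathcal L(W)=\mathcal L(VX)=\mathcal L(X)$. Since $t(W)=Vy_0$, we have $\mathcal L(W\mid V)=R(\cdot\mid t(W))$, and the tower property gives the last assertion. ∎
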